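# AN ECKMANN–RUELLE LAW FOR THE CORRELATION INTEGRAL AND THE STATENTROPY IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timofeev suggested that his estimators of the β-statentropy escape the Eckmann–Ruelle restriction $d=\mathcal O(\ln n)$. We examine how far this is possible for compactly supported nonatomic measures in Euclidean $\mathbb R^D$. Suppose that $d^2/(D\ln D)\to\infty$ and that $d/D$ stays away from 1. The highest level below which a correlation integral can have slope at least $d$ throughout is then
$$\exp\big(-(1+o(1))\,D\,I(d/D)\big),\qquad I(\delta)=\ln\frac{2-\delta}{2\sqrt{1-\delta}},$$
and the sphere is extremal.

Let $\beta=-sd$ with fixed $0<s<1$, and replace the statistics in Timofeev's ratio estimator by their means. For every measure, the result can remain at least $d$ for all $n\ge n_0$ only if $\ln n_0\ge c\,d^2/D$. This order is attained. For $\beta=0$, a bound of the same order holds if the measure is homogeneous or if the requirement is imposed at almost every center. It fails without some such condition.

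*Key words and phrases:* β-statentropy, correlation integral, nearest neighbors, bias, Eckmann–Ruelle restriction.

## INTRODUCTION

Let $\xi_1,\dots,\xi_n$ be independent points with a common distribution $\mu$. Eckmann and Ruelle [ER92] argued that a dimension $d$ can be read from the correlation integral of such a sample only if $d=\mathcal O(\ln n)$. Timofeev [Ti06] introduced the β-statentropy, proved that a nearest neighbor estimator of it has a power rate of convergence under regularity conditions, and remarked that his estimators remove this restriction. The constants in his theorems depend on $\mu$, so they do not say at which $n$ the accuracy begins.

In general metric spaces the remark is correct. On a circle with the arc metric raised to the power $1/d$, the dimension is $d$. The reciprocal of Timofeev's estimator at $\beta=0$ is then unbiased at every sample size.

We show that Euclidean geometry imposes a restriction of its own. Under the conditions of Theorems 2 and 3 below, the mean-value form of the estimator can stay at or above $d$ from the sample size $n$ onward only if
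$$d=\mathcal O\big(\sqrt{D\ln (nD)}\big).$$
If $D=\mathcal O(d)$, as is usual for delay reconstructions, this gives back $d=\mathcal O(\ln n)$. If $d/D\to0$, our examples show that the Eckmann–Ruelle restriction can indeed be exceeded.

These are not worst-case bounds. For the correlation integral, and for the statentropy with $-d<\beta<0$, they hold for every measure, including one designed to suit the estimator. They concern the last sample size at which the estimate is too small, and do not exclude large values at some earlier sizes.

The plan is as follows.

- §1 contains the definitions and the results.
- §2 compares them with earlier work.
- In §3 we prove the main tool, a differential inequality for the Gaussian energy of a measure.
- In §4 it is applied to the correlation integral and to the statentropy.
- §5 treats the estimators.
- §6 gives the examples.

## §1. Setting, notation, and results

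**1.1. Measures.** Throughout, $\mu$ is a nonatomic Borel probability measure with compact support in $\mathbb R^D$. The metric is Euclidean, and the balls $B(x,r)$ are closed. Put
$$K(r)=\int\mu(B(x,r))\,d\mu(x),\qquad \nu(t,x)=\min\{r:\mu(B(x,r))\ge t\},\quad 0<t\le1 .$$
Thus $K$ is the correlation integral. The function $\nu(t,\cdot)$ is positive and 1-Lipschitz. For $\beta\ne0$ let
$$M(t)=\int\nu(t,x)^\beta\,d\mu(x).$$
The β-statentropy is $\eta(\beta)=\lim_{t\to0}\beta\ln t/\ln M(t)$, if this limit exists.

Our bounds involve the increasing convex function
$$I(\delta)=\ln\frac{2-\delta}{2\sqrt{1-\delta}}=\int_0^{\delta/2}\frac{\theta\,d\theta}{(1-\theta)(1-2\theta)},\qquad 0\le\delta<1. \tag{1.1}$$
We have $I(\delta)\ge\delta^2/8$, with asymptotic equality as $\delta\to0$. Also $D\,I(d/2D)\le d$ for $d\le D$.

**1.2. Estimators.** Fix $k\ge1$ and let $n\ge k+2$. Denote by $R^{(k)}_{n,j}$ the distance from $\xi_j$ to its $k$th nearest neighbor. For $\beta\neq0$, the estimator [Ti06, (1.12)] is
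$$\eta_n^{(k)}(\beta)=\frac{\beta\, r_n^{(k)}}{k\,(r_n^{(k+1)}-r_n^{(k)})},\qquad r_n^{(k)}=\frac1n\sum_{j=1}^n\big(R^{(k)}_{n,j}\big)^\beta .$$
Its systematic part is
$$\bar\eta_n(\beta)=\frac{\beta\, \mathsf E r_n^{(k)}}{k\,(\mathsf E r_n^{(k+1)}-\mathsf E r_n^{(k)})}\in(0,\infty].$$
Any hypothesis on $\bar\eta_n(\beta)$ includes the finiteness of these expectations. They are the quantities controlled by condition (1.20) of [Ti06].

For $\beta=0$ the estimator is given by
$$\eta_n^{(k)}(0)^{-1}=\frac kn\sum_{j=1}^n\ln\frac{R^{(k+1)}_{n,j}}{R^{(k)}_{n,j}}.$$
In this case we put
$$b_n(x)=k\,\mathsf E\Big[\ln\frac{R^{(k+1)}_{n,1}}{R^{(k)}_{n,1}}\,\Big|\,\xi_1=x\Big],\qquad \bar\eta_n(0)^{-1}=\mathsf E\big[\eta_n^{(k)}(0)^{-1}\big]=\int b_n\,d\mu .$$

Constants $C$ may depend on $k$ and on the parameter $s$ below. Any further dependence is indicated. They never depend on $\mu$, $d$, $D$, or $n$. The symbol $n_0$ denotes an integer at least $k+2$.

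**1.3. Lower bounds.**

**Theorem 1.** *Let $d\ge1$, $A\ge1$, and $K(r_0)>0$. Suppose that*
$$K(r)\le A\,K(r_0)\,(r/r_0)^d,\qquad 0<r\le r_0. \tag{1.2}$$
*Then $d\le D$, and for every $d'\in(0,d)$,*
$$\ln\frac1{K(r_0)}\ \ge\ D\,I(d'/D)-\frac{d'}{d-d'}\,\ln\big(3A\sqrt d\big). \tag{1.3}$$

Condition (1.2) holds with $A=1$ if the plot of $\ln K$ against $\ln r$ has slope at least $d$ below $r_0$. The sample contains a pair at distance at most $r_0$ with probability at most $n^2K(r_0)/2$. Hence (1.3) bounds the number of points needed to see any part of this range.

**Theorem 2.** *Let $4\le d\le D$ and $\beta=-sd$, where $0<s<k$. Suppose that $\bar\eta_n(\beta)\ge d$ for all $n\ge n_0$.*

(a) *If $s<1$, then*
$$\ln n_0\ge\min\{s,\tfrac12\}\,D\,I(d/2D)-C\ln d .$$

(b) *If $s\ge1$ and $\mathsf P\{r^{(k)}_{n_0}\ge\frac12\mathsf Er^{(k)}_{n_0}\}\ge\frac12$, then*
$$\ln n_0\ge\tfrac14\,D\,I(d/2D)-C\ln d .$$

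The extra condition in (b) holds whenever the variance of $r_{n_0}^{(k)}$ is at most one eighth of its squared mean.

Call $\mu$ *$Q$-homogeneous* if $\mu(B(x,r))\le Q\,\mu(B(y,r))$ for all $x,y\in\operatorname{supp}\mu$ and all $r>0$. The invariant measure on an orbit of a compact group of isometries is 1-homogeneous.

**Theorem 3.** *Let $4\le d\le D$ and $\beta=0$.*

(a) *If $b_n(x)\le1/d$ for $\mu$-a.e. $x$ and all $n\ge n_0$, then*
$$\ln n_0\ge\tfrac12\,D\,I(d/2D)-C\ln d .$$

(b) *If $\mu$ is $Q$-homogeneous and $\bar\eta_n(0)\ge d$ for all $n\ge n_0$, then for every $\varepsilon\in(0,1)$,*
$$\ln n_0\ge D\,I\big((1-\varepsilon)d/D\big)-C\varepsilon^{-1}\ln(Qd).$$

**1.4. Sharpness.** Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^D$.

**Theorem 4.** (a) *Let $4\le d\le D-3$. The measure $\sigma$ satisfies (1.2) with $A=1$ and with an $r_0$ such that*
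$$\ln(1/K(r_0))\le D\,I\big((d+1)/D\big)+\ln 2D.$$
*Moreover, $\bar\eta_n(0)\ge d$ whenever $\ln n\ge D\,I((d+2)/D)+C\ln D$.*

(b) *Let $0<s<k$, $0<\varepsilon<1$, $d\ge4$, $(1+\varepsilon)d\le D-2$, and $\beta=-sd$. There is a measure in $\mathbb R^D$ with $\eta(\beta)=d$ such that $|d/\bar\eta_n(\beta)-1|\le\varepsilon$ whenever*
$$\ln n\ge D\,I\Big(\frac{(1+\varepsilon)d+1}{D}\Big)+\ln D+C(k,s,\varepsilon).$$

**Corollary 1.** *Fix $k$. Let $D\to\infty$, $d^2/(D\ln D)\to\infty$, and $\limsup d/D<1$.*

1. *The infimum of $\ln(1/K(r_0))$ over all $\mu$ and $r_0$ satisfying (1.2) with $A=1$ is $(1+o(1))\,D\,I(d/D)$.*
2. *Among 1-homogeneous measures, the least $\ln n_0$ such that $\bar\eta_n(0)\ge d$ for all $n\ge n_0$ is $(1+o(1))\,D\,I(d/D)$.*
3. *Fix $s\in(0,1)$. Among all measures, the least $\ln n_0$ such that $\bar\eta_n(-sd)\ge d$ for all $n\ge n_0$ has the exact order $d^2/D$.*

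*Proof.* On each interval $(0,\delta_0]$ with $\delta_0<1$, both $I(\delta)$ and $\delta I'(\delta)$ are of order $\delta^2$. For 1 and 2, take $\varepsilon=\sqrt{D\ln D}/d$ and $d'=(1-\varepsilon)d$ in Theorems 1 and 3(b), and compare with Theorem 4(a). For 3, use Theorem 2(a), and apply Theorem 4(b) with a small fixed $\varepsilon$ and with $(d,s)$ replaced by $((1+\varepsilon)d,\ s/(1+\varepsilon))$. □

We do not determine the best constant in assertion 3.

**Remark 1.** The homogeneity in Theorem 3(b) cannot simply be dropped. For each $k$ and all large $D$, there is a measure in $\mathbb R^D$ with $\bar\eta_n(0)\ge D/2$ for all $n\ge D^3$. See Subsection 6.3.

## §2. Known restrictions on the sample size

**2.1. Counting pairs.** The argument of [ER92] concerns the method of Grassberger and Procaccia [GP83]. There are fewer than $n^2$ pairs, so a slope measured between the diameter and a fraction $\varrho$ of it cannot exceed $2\ln n/\ln(1/\varrho)$. This gives $d=\mathcal O(\ln n)$ only if $\varrho$ is assumed to stay away from 1. In high dimensions nearly all observed distances may be almost equal, and the count then gives little. Theorem 1 assumes nothing about the ratio of $r_0$ to the diameter.

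**2.2. Particular measures and worst cases.** Smith [Sm88] and Nerenberg and Essex [NE90] derived data requirements from edge effects in specific models. Erba, Gherardi, and Rotondo [EGR19] used the full correlation integral of the sphere to estimate the dimension of undersampled data.

At $\beta=0$, Timofeev's estimator is closely related to the estimator of Levina and Bickel [LB04] and to the two-neighbor method [FERL17]. Large-sample corrections to the latter are studied in [Ca26]. The bias for Markov measures was found in [Ti11]. Risk and sample size bounds over classes of manifolds are given in [KRW16] and [GS22].

These works treat a given model or the least favorable member of a class. We know of no earlier bound that applies to the most favorable measure in $\mathbb R^D$ and identifies the exponent $I$.

**2.3. Sources of the method.** In §3 we smooth by a Gaussian, integrate by parts, and compare the norm of a matrix with its trace. These devices come from the Bakry–Émery calculus [BE85] and from Villani's proof [Vi00] of Costa's concavity of the entropy power [Co85]. The trace inequality alone would give the order $d^2/D$. The function $I$ comes from two further applications of the Cauchy–Schwarz inequality. The representation of nearest neighbor distances through uniform order statistics is classical and is used in [Ti06, §4].

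## §3. The Gaussian energy

For $\lambda\ge0$ define
$$F(\lambda)=-\ln\iint e^{-\lambda|x-y|^2}d\mu(x)\,d\mu(y),\qquad \Theta=\lambda F',\qquad H=F-\lambda F'.$$
Let $(x,y)$ have the law proportional to $e^{-\lambda|x-y|^2}d\mu\,d\mu$, and put $X=\lambda|x-y|^2$. Then $\mathsf EX=\Theta$ and $\operatorname{Var}X=-\lambda^2F''$. In particular, $F$ is increasing and concave, and
$$\lambda H'=\operatorname{Var}X,\qquad \lambda\Theta'=\Theta-\operatorname{Var}X. \tag{3.1}$$

**Lemma 1.** *For $\lambda>0$, the number $\theta=\Theta/D$ lies in $(0,1/2)$, and*
$$\operatorname{Var}X\ \ge\ \frac{D\theta^2}{1-2\theta+2\theta^2}. \tag{3.2}$$

*Proof.* After a dilation we may take $\lambda=1/4$. Introduce a third point $z\in\mathbb R^D$, and give $(x,y,z)$ the law proportional to
$$e^{-|x-z|^2/2-|y-z|^2/2}\,d\mu(x)\,d\mu(y)\,dz .$$
Integrating out $z$ returns the law of $(x,y)$ above. The density of $z$ is proportional to $e^{2u}$, where
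$$u(z)=\ln\int e^{-|x-z|^2/2}d\mu(x).$$

Given $z$, the points $x$ and $y$ are independent and identically distributed. Let $m(z)$ and $\Sigma(z)$ be their conditional mean and covariance matrix. Put
$$\tilde x=x-m,\qquad \tilde y=y-m,\qquad V=\operatorname{tr}\Sigma,\qquad U=\operatorname{Var}(|\tilde x|^2\mid z).$$
The derivatives of $u+|z|^2/2$ are the conditional cumulants of $x$. Writing $\|\cdot\|$ for the Hilbert–Schmidt norm, we therefore have
$$\nabla u=m-z,\quad \nabla^2u=\Sigma-\mathrm{Id},\quad \nabla V=\mathsf E\big[|\tilde x|^2\tilde x\mid z\big],\quad \Delta V=U-2\|\Sigma\|^2. \tag{3.3}$$
We shall use the numbers
$$v=\mathsf EV,\qquad b=\mathsf E\|\Sigma\|^2,\qquad h=\mathsf E\|\nabla^2u\|^2=b-2v+D,$$
$$c=-\mathsf E\langle\nabla V,\nabla u\rangle,\qquad S=\mathsf E\langle\Sigma\nabla u,\nabla u\rangle .$$
Here $v>0$, and $b\ge v^2/D$ because $\|\Sigma\|^2\ge V^2/D$.

The three terms of $4X=|\tilde x|^2+|\tilde y|^2-2\langle\tilde x,\tilde y\rangle$ are conditionally uncorrelated. Consequently,
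$$v=2\Theta,\qquad 16\operatorname{Var}X=2\,\mathsf EU+4b+4\operatorname{Var}V. \tag{3.4}$$

Now we integrate by parts. There are no boundary terms, since the conditional cumulants are bounded, $\nabla u$ grows linearly, and $e^{2u}$ has Gaussian decay. The operator $\mathcal Lf=\Delta f+2\langle\nabla u,\nabla f\rangle$ satisfies
$$\mathsf E[f_1\mathcal Lf_2]=-\mathsf E\langle\nabla f_1,\nabla f_2\rangle.$$
Put $g=\mathcal Lu=V-D+2|\nabla u|^2$. From $\mathsf Eg=0$, from $\mathsf E\mathcal LV=0$, and from the definition of $c$, we get
$$2\,\mathsf E|\nabla u|^2=D-v,\qquad \mathsf EU=2b+2c,\qquad \mathsf E[Vg]=c. \tag{3.5}$$
The first identity gives $v<D$, that is, $\theta<1/2$.

The integral of $\operatorname{div}(e^{2u}\,\nabla^2u\,\nabla u)$ vanishes. Since $\nabla\Delta u=\nabla V$, this means that
$$2\,\mathsf E\langle\nabla^2u\,\nabla u,\nabla u\rangle=c-h .$$
Combining this with (3.3), (3.5), and $\nabla g=\nabla V+4\nabla^2u\,\nabla u$, we obtain
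$$2S=c+v-b,\qquad \mathsf Eg^2=-\mathsf E\langle\nabla g,\nabla u\rangle=2h-c. \tag{3.6}$$
By (3.4) and (3.5),
$$2\operatorname{Var}X=b+\tfrac12\,(c+\operatorname{Var}V). \tag{3.7}$$

If $c\ge0$, then $\operatorname{Var}X\ge v^2/2D=2D\theta^2$. This implies (3.2), because $1-2\theta+2\theta^2\ge1/2$.

Suppose that $c<0$. By (3.3), $c=-\mathsf E[(|\tilde x|^2-V)\langle\tilde x,\nabla u\rangle]$. The Cauchy–Schwarz inequality gives
$$c^2\le S\,\mathsf EU=(c+v-b)(b+c)=c^2+cv+b(v-b).$$
Hence $0<-c\le b(v-b)/v$, and in particular $b<v$. A second application, to $\mathsf E[Vg]=c$, gives $\operatorname{Var}V\ge c^2/(2h-c)$.

Set $\varphi(\kappa,h)=\kappa h/(2h+\kappa)$. Its partial derivatives are
$$\varphi_\kappa=\frac{2h^2}{(2h+\kappa)^2},\qquad \varphi_h=\frac{\kappa^2}{(2h+\kappa)^2}.$$
For $\kappa\ge0$ and $h>0$ they are nonnegative, and their sum is at most 1. By (3.7),
$$2\operatorname{Var}X\ \ge\ b-\varphi(-c,h)\ \ge\ b-\varphi\Big(\frac{b(v-b)}v,\ b-2v+D\Big).$$
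Regard the last expression as a function of $b\in[v^2/D,v]$. On this interval the first argument of $\varphi$ is nonnegative and the second is at least $(D-v)^2/D>0$. Both have derivative at most 1. The expression is therefore nondecreasing in $b$.

At $b=v^2/D=4D\theta^2$, the two arguments are $4D\theta^2(1-2\theta)$ and $D(1-2\theta)^2$. The value of the expression there is
$$\frac{4D\theta^2}{1+(1-2\theta)^2}=\frac{2D\theta^2}{1-2\theta+2\theta^2}.$$
This proves (3.2). □

**Proposition 1.** *For all $\lambda\ge0$ we have $H(\lambda)\ge D\,I(2\Theta(\lambda)/D)$.*

*Proof.* By (1.1) and (3.1),
$$\lambda\frac{d}{d\lambda}\big(H-D\,I(2\theta)\big)=\frac{(1-2\theta+2\theta^2)\operatorname{Var}X-D\theta^2}{(1-\theta)(1-2\theta)}\ge0 .$$
Both $H$ and $\theta$ vanish at $\lambda=0$. □

## §4. The onset of scaling

**4.1. Proof of Theorem 1.** The function $K(r)r^{-d}$ is upper semicontinuous and tends to zero at infinity, so it attains its maximum on $[r_0,\infty)$. Replace $r_0$ by a point of maximum. This does not decrease $K(r_0)$, and (1.2) now holds for all $r>0$. Dilate so that $r_0=1$, and put
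$$L=-\ln K(1),\qquad p=d/2,\qquad p'=d'/2,\qquad a=\ln(3A\sqrt d).$$
Since $e^{-F(\lambda)}=\int_0^\infty\lambda e^{-\lambda y}K(\sqrt y)\,dy$, we have
$$e^{-L-\lambda}\le e^{-F(\lambda)}\le Ae^{-L}\,\Gamma(p+1)\,\lambda^{-p}.$$
Stirling's bound gives $\Gamma(p+1)\le3\sqrt d\,(p/e)^p$ for $d\ge1$. Thus
$$L-a+p+p\ln(\lambda/p)\ \le\ F(\lambda)\ \le\ L+\lambda. \tag{4.1}$$

As $F=H+\lambda F'$, the upper bound in (4.1) shows that
$$H(\lambda)>L\quad\Longrightarrow\quad F'(\lambda)<1. \tag{4.2}$$
By concavity, $F(\tilde\lambda)\le H(\lambda)+\tilde\lambda F'(\lambda)$ for every $\tilde\lambda$. Take $\tilde\lambda=p/F'(\lambda)$ and use the lower bound in (4.1). This gives
$$-p\ln F'(\lambda)\le H(\lambda)-L+a. \tag{4.3}$$

The function $\Theta$ starts at zero and must reach $p'$. Otherwise $F(\lambda)\le p'\ln\lambda+\mathcal O(1)$ at infinity, contrary to (4.1). By Lemma 1 we get $d'<D$, and hence $d\le D$.

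Let $\lambda_1$ be the first point at which $\Theta=p'$. We claim that
$$H(\lambda_1)\le L+\frac{p'}{p-p'}\,a. \tag{4.4}$$
We may assume that $H(\lambda_1)>L$. Let $\lambda_0$ be the last point of $[0,\lambda_1)$ at which $H=L$. By (4.2) and continuity, $F'(\lambda_0)\le1$. On $[\lambda_0,\lambda_1]$ we have
$$H'=-\Theta\,(\ln F')'\le-p'(\ln F')'.$$
Integration and (4.3) yield
$$H(\lambda_1)-L\le-p'\ln F'(\lambda_1)\le\frac{p'}p\big(H(\lambda_1)-L+a\big),$$
which proves (4.4). Finally, $H(\lambda_1)\ge D\,I(d'/D)$ by Proposition 1. □

**4.2. Balls of fixed mass.** The statentropy uses radii that vary from point to point. Its value may be determined by a small set of centers whose neighbors lie in a quite different set. The next proposition handles this by counting close pairs from both ends.

**Proposition 2.** *Let $4\le d\le D$, $0<s<1$, $\beta=-sd$, $A\ge1$, and $0<\tau\le1$. Suppose that*
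$$M(t)\le A\,M(\tau)\,(t/\tau)^{-s},\qquad 0<t\le\tau. \tag{4.5}$$
*Then*
$$\ln(1/\tau)\ge\min\{s,\tfrac12\}\,D\,I(d/2D)-C(s,A)\ln d.$$

*Proof.* Constants in this proof depend on $s$ and $A$. We may assume that $\ln(1/\tau)\le d$.

The supremum of $t^sM(t)$ over $(0,1]$ is finite. Dilate so that it equals 1. By (4.5), there is $t_0\in[\tau,1]$ with $t_0^sM(t_0)\ge1/(2A)$. Put $L=\ln(1/t_0)\le d$. Markov's inequality gives
$$\mu\{x:\mu(B(x,r))\ge t\}=\mu\{x:\nu(t,x)\le r\}\le r^{sd}M(t)\le(r^d/t)^s. \tag{4.6}$$

*Choice of a radius.* The function $Y(x)=t_0^s\,\nu(t_0,x)^\beta$ has integral between $1/(2A)$ and 1. The ball $B(x,\nu(t_0,x))$ has mass at least $t_0$, and $\nu(t_0,\cdot)\le2\nu(t_0,x)$ on it. Hence $Y(x)\le2^d/t_0$, and so
$$\int_{1/(4A)}^{2^d/t_0}\mu\{Y\ge y\}\,dy\ge\frac1{4A}.$$
The logarithmic length of this interval is at most $Cd$. Therefore $y\,\mu\{Y\ge y\}\ge1/(Cd)$ for some $y$. Write this $y$ as $(t_0/r_0^d)^s$, and put
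$$W=\{Y\ge y\}=\{x:\mu(B(x,r_0))\ge t_0\},\qquad w=\mu(W).$$
Then $r_0^{sd}\le Cd\,w\,t_0^s$. By (4.6), for all $r,t>0$,
$$\mu\{x:\mu(B(x,r))\ge t\}\le Cd\,w\,(t_0/t)^s(r/r_0)^{sd}. \tag{4.7}$$

*The set $W$ is not too small.* By the symmetry of the distance and (4.7),
$$wt_0\le\int\mu(W\cap B(x,r_0))\,d\mu(x)\le\int_0^w\mu\{x:\mu(B(x,r_0))\ge t\}\,dt\le Cd\,w\,t_0^s\,w^{1-s}.$$
Since $s<1$, it follows that $t_0\le d^{\,C}w$. Thus $\ell=\ln(1/w)$ satisfies
$$0\le\ell\le L+C\ln d. \tag{4.8}$$

*Removal of heavy points.* Let
$$G(x)=\sup_{0<r\le r_0}(r_0/r)^{d-1}\mu(B(x,r)).$$
Restricting $r$ to the values $r_0e^{-j/d}$, $j\ge0$, changes this supremum by a factor of at most $e$. Summing (4.7) over these radii gives
$$\mu\{G>y\}\le Cd\,w\,(t_0/y)^s\sum_{j\ge0}e^{-js/d}\le Cd^2w\,(t_0/y)^s. \tag{4.9}$$
Take $y_0=d^{\,C_1}t_0\,(w/t_0)^{1/s}$. By (4.8) and (4.9), a large enough constant $C_1$ ensures that $\mu\{G>y_0\}\le\frac12\min\{w,t_0\}$.

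Let $K_*$ be the correlation integral of the restriction of $\mu$ to $\{G\le y_0\}$. Then $K_*(r_0)\ge wt_0/4$. For $r\le r_0$, integration of (4.9) over $(0,y_0)$ gives
$$K_*(r)\le(r/r_0)^{d-1}\int_{\{G\le y_0\}}G\,d\mu\le d^{\,C}\,wt_0\,(w/t_0)^{(1-s)/s}\,(r/r_0)^{d-1}.$$
Normalizing the restricted measure can only increase $K_*(r_0)$, and it preserves the ratios of values of $K_*$. So Theorem 1 applies with exponent $d-1$, with $d'=d/2$, and with the constant $A_*=d^{\,C}(w/t_0)^{(1-s)/s}$.

The coefficient of the logarithm in (1.3) is now $d/(d-2)$. Since $\ln A_*\le Cd$, replacing it by 1 costs only a constant. We obtain
$$D\,I(d/2D)\le L+\ell+\frac{1-s}s\,(L-\ell)+C\ln d.$$
Apart from its last term, the right side is affine in $\ell$, with the value $L/s$ at $\ell=0$ and $2L$ at $\ell=L$. By (4.8), the right side is at most $\max\{2,1/s\}L+C\ln d$. It remains to recall that $L\le\ln(1/\tau)$. □

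## §5. Bias of the estimators

Write $N=n-1$ and $N_0=n_0-1$. Let $T_{k,N}$ be the $k$th smallest of $N$ independent uniform points of $[0,1]$. Given $\xi_1=x$, the ordered distances to the other points have the joint law of the variables $\nu(T_{k,N},x)$.

**5.1. Proof of Theorem 2.** Put $m_{k,N}=\mathsf Er_n^{(k)}=\mathsf EM(T_{k,N})$ and $m=m_{k,N_0}$.

**Lemma 2.** *If $\beta=-sd$, $0<s<k$, and $\bar\eta_n(\beta)\ge d$ for all $n\ge n_0$, then*
$$M(t)\le Cm\,(N_0t)^{-s},\qquad 0<t\le1/N_0.$$

*Proof.* Delete one of the $N$ uniform points at random. The $k$th smallest remaining point is $T_{k+1,N}$ with probability $k/N$, and $T_{k,N}$ otherwise. Hence, for $N>N_0$,
$$m_{k,N-1}=m_{k,N}+\frac kN\,(m_{k+1,N}-m_{k,N})=m_{k,N}\Big(1+\frac{\beta}{N\bar\eta_{N+1}(\beta)}\Big)\ge\Big(1-\frac sN\Big)m_{k,N}.$$
Multiplying these inequalities gives $m_{k,N}\le Cm\,(N/N_0)^s$.

Now take $N=\lceil2k/t\rceil$. Then $\mathsf ET_{k,N}\le t/2$, so $\mathsf P\{T_{k,N}\le t\}\ge1/2$. Since $M$ is nonincreasing, $M(t)\le2m_{k,N}$. □

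*Proof of* (a). The density of $T=T_{k,N_0}$ is at most $N_0$. For $\tau=c/N_0$ with $c\le1$, Lemma 2 gives
$$\mathsf E[M(T);\,T<\tau]\le Cm\,c^{1-s}.$$
Choose $c=c(k,s)$ so that the right side is at most $m/2$. Then $M(\tau)\ge\mathsf E[M(T);\,T\ge\tau]\ge m/2$. Together with Lemma 2, this gives (4.5) with $A=A(k,s)$. Proposition 2 completes the proof.

*Proof of* (b). We may assume that $\ln n_0\le d$. Define $r_0$ by $r_0^\beta=m/2$. If $r^{(k)}_{n_0}\ge m/2$, some two sample points are at distance at most $r_0$. The hypothesis therefore implies that $K(r_0)\ge n_0^{-2}$.

By Lemma 2 and monotonicity, $M(t)\le Cm\,t^{-s}$ on all of $(0,1]$. Put $z=(r/r_0)^d/t$. Since $s\ge1$, Markov's inequality gives
$$\mu\{x:\mu(B(x,r))\ge t\}\le\min\{1,Cz^s\}\le Cz^{1-1/d}.$$
Integrating over $t\in(0,1)$, we get $K(r)\le Cd\,(r/r_0)^{d-1}$.

Apply Theorem 1 with exponent $d-1$, with $d'=d/2$, and with $A=Cd\,n_0^2$. As before, replacing $d/(d-2)$ by 1 costs a constant. The result is
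$$D\,I(d/2D)\le4\ln n_0+C\ln d.$$
Theorem 2 follows. □

**5.2. Proof of Theorem 3.** Let $\Lambda_x$ be the measure on $(0,1)$ with $\Lambda_x([t,t'))=\ln\nu(t',x)-\ln\nu(t,x)$. Put
$$\pi_N(t)=k\,\mathsf P\{T_{k,N}\le t<T_{k+1,N}\}=k\binom Nk t^k(1-t)^{N-k}.$$
Then
$$b_n(x)=\int\pi_N\,d\Lambda_x,\qquad \int_0^1\pi_N(t)\,\frac{dt}t=1. \tag{5.1}$$

**Lemma 3.** *Let $\Lambda$ be a measure on $(0,1)$ with $\int\pi_N\,d\Lambda\le1/d$ for all $N\ge N_0$, and let $\tau=1/N_0$. Then*
$$\Lambda([t,\tau))\le\frac{\ln(\tau/t)+C}{d},\qquad 0<t\le\tau.$$

*Proof.* On $[1/(2N),1/N]$ the function $\pi_N$ is bounded below by a positive constant depending only on $k$. Hence
$$\Lambda\big([2^{-j-1}\tau,\,2^{-j}\tau]\big)\le C/d,\qquad j\ge0. \tag{5.2}$$
Let $N_1$ be the least number of the form $2^jN_0$, $j\ge0$, with $1/N_1\le t$.

The quantity $\pi_N(u)/N$ is the probability that the $k$th success occurs at trial $N$, in Bernoulli trials with success probability $u$. The union bound and Markov's inequality give
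$$\sum_{N_0<N\le N_1}\frac{\pi_N(u)}N\ \ge\ 1-N_0u-\frac k{N_1u}.$$
Integrate against $\Lambda$ over $[1/N_1,\tau]$. The integral of the left side is at most $d^{-1}\ln(N_1/N_0)\le d^{-1}\ln(2\tau/t)$. By (5.2), the integrals of $N_0u$ and $k/(N_1u)$ are bounded by geometric series with sums at most $C/d$. □

*Proof of* (a). Apply Lemma 3 to $\Lambda_x$. For almost every $x$ we get
$$\nu(t,x)\ge\nu(\tau,x)\Big(\frac{t}{C\tau}\Big)^{1/d},\qquad t\le\tau.$$
Raise this to the power $-d/2$ and integrate in $x$. The result is (4.5) with $s=1/2$, so Proposition 2 applies.

*Proof of* (b). Put $\chi(t)=\exp\int\ln\nu(t,x)\,d\mu(x)$ and $r_0=\chi(\tau)$. Lemma 3, applied to $\Lambda=\int\Lambda_x\,d\mu(x)$, gives
$$\chi(t)\ge r_0\Big(\frac{t}{C\tau}\Big)^{1/d},\qquad t\le\tau. \tag{5.3}$$
By homogeneity, $K(r)/Q\le\mu(B(x,r))\le QK(r)$ on the support. If $K(r_0)$ were less than $\tau/Q$, we would have $\nu(\tau,\cdot)>r_0$ on the support, which is impossible. So $K(r_0)\ge\tau/Q$.

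For $r<r_0$ put $t=K(r)/Q$. Then $\chi(t)\le r<\chi(\tau)$, and hence $t<\tau$. By (5.3),
$$K(r)\le CQ\tau\,(r/r_0)^d\le CQ^2K(r_0)\,(r/r_0)^d .$$
Theorem 1 with $A=CQ^2$ and $d'=(1-\varepsilon)d$ gives the assertion. □

## §6. Spheres and their unions

**6.1. One sphere.** Let $K_\sigma$ be the correlation integral of $\sigma$. For $x$ on the sphere, $\sigma(B(x,r))=K_\sigma(r)$. Thus $\nu(t,x)=\nu_\sigma(t)$ is the inverse function of $K_\sigma$.

**Lemma 4.** *Let $D\ge4$, $0<a\le D-2$, and $\delta=(a+1)/D$. Put*
$$r_a^2=\frac{4(1-\delta)}{2-\delta},\qquad t_a=\frac{e^{-D\,I(\delta)}}{2D}.$$
*Then $K_\sigma(r_a)\ge t_a$, and $rK_\sigma'(r)\ge aK_\sigma(r)$ for $0<r\le r_a$.*

*Proof.* The density $K_\sigma'(r)$ is proportional to $r^{D-2}(1-r^2/4)^{(D-3)/2}$. For $r\le r_a$ we have $r^2/(4-r^2)\le1-\delta$, and therefore
$$r\frac d{dr}\ln\big(r^{1-a}K_\sigma'(r)\big)=D-1-a-(D-3)\frac{r^2}{4-r^2}\ge0 .$$
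So $r^{1-a}K_\sigma'(r)$ is nondecreasing on $(0,r_a]$. Integration gives $K_\sigma(r)\le rK_\sigma'(r)/a$.

The cap with chordal radius $r_a$ projects onto a $(D-1)$-dimensional ball of radius $r_a\sqrt{1-r_a^2/4}=e^{-I(\delta)}$. Let $\omega_D$ denote the volume of the unit ball of $\mathbb R^D$. The cap has area at least $\omega_{D-1}e^{-DI(\delta)}$, while the whole sphere has area $D\omega_D\le2D\omega_{D-1}$. □

*Proof of Theorem 4(a).* The first assertion is Lemma 4 with $a=d$.

For the second, take $a=d+1$. By the lemma, $\Lambda_x(dt)\le dt/(at)$ for $t<K_\sigma(r_a)$. The rest of $\Lambda_x$ lies in $[t_a,1)$ and has mass $\ln(2/r_a)\le\ln2D$. A binomial variable $Z$ with parameters $N,t$ satisfies $\mathsf E2^{-Z}\le e^{-Nt/2}$, so
$$\pi_N(t)\le k2^ke^{-Nt/2}. \tag{6.1}$$
Now (5.1) gives
$$\bar\eta_n(0)^{-1}\le\frac1{d+1}+k2^ke^{-Nt_a/2}\ln2D.$$
This is at most $1/d$ once $Nt_a\ge C\ln D$. □

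**6.2. Proof of Theorem 4(b).** For a small $h>0$ and $j\ge0$, put
$$w_j=(1-e^{-h})e^{-jh},\qquad \rho_j=w_j^{(1+s)/(sd)}.$$
Then $w_j\rho_j^\beta=w_j^{-s}$. Let $S_j$ be the sphere of radius $\rho_j$ centered at $\rho_je$, where $e$ is a fixed vector. Let $\mu$ spread the mass $w_j$ uniformly over $S_j$.

The radii decrease geometrically. Given any $G>2$, we can therefore take $e$ so long that $\operatorname{dist}(S_i,S_j)\ge G\rho_i$ whenever $i<j$.

Let $x\in S_j$. If $t\le w_j$, then $\nu(t,x)=\rho_j\,\nu_\sigma(t/w_j)$. If $t>w_j$, the ball $B(x,\nu(t,x))$ meets at least two spheres. Let $i$ be the least of their indices. Then $\nu(t,x)\ge G\rho_i$, and $t\le\sum_{l\ge i}w_l=w_i/w_0$. It follows that
$$\nu(t,x)^\beta\le G^\beta(w_0t)^{-1-s}.$$
The spheres with $w_j<t$ have total mass at most $t/w_0$. Consequently,
$$0\le t^sM(t)-\sum_{j\ge0}g(t/w_j)\le G^\beta w_0^{-2-s}, \tag{6.2}$$
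where $g(u)=u^s\nu_\sigma(u)^\beta$ for $u\le1$, and $g(u)=0$ for $u>1$.

Apply Lemma 4 with $a=(1+\varepsilon)d$. It shows that $g(u)u^{-\kappa}$ is nondecreasing on $(0,t_a]$, where $\kappa=s\varepsilon/(1+\varepsilon)$. Hence $J=\int_0^1g(u)\,du/u$ is finite, and
$$\int_0^{yt_a}g(u)\,\frac{du}u\le y^\kappa J,\qquad 0<y\le1.$$
On the other hand, $g(u)u^{-s}$ is nonincreasing on $(0,\infty)$. Comparing the sum in (6.2) with an integral, we obtain
$$e^{-sh}(1-y^\kappa)\,J\ \le\ h\sum_{j\ge0}g(t/w_j)\ \le\ e^{sh}J,\qquad 0<t\le\tau:=y\,w_0t_a .$$

Given $\varepsilon_1>0$, choose $h$ and $y$ small in terms of $s,\varepsilon,\varepsilon_1$ only, and then choose $G$ large. We get
$$\big|(h/J)\,t^sM(t)-1\big|\le\varepsilon_1,\qquad 0<t\le\tau. \tag{6.3}$$
In particular, $\eta(\beta)=d$.

Let $l\in\{k,k+1\}$. Jensen's inequality gives $\mathsf ET_{l,N}^{-s}\ge(N/(k+1))^s$. For $t>\tau$, both $t^{-s}$ and $(h/J)M(t)$ are at most $(1+\varepsilon_1)\tau^{-s}$. So if $N\tau\ge C(k,s,\varepsilon_1)$, then (6.3) yields
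$$m_{l,N}=(J/h)\,\mathsf ET_{l,N}^{-s}\,\big(1+\mathcal O(\varepsilon_1)\big).$$
The beta integral gives $\mathsf ET_{k+1,N}^{-s}=(1-s/k)\,\mathsf ET_{k,N}^{-s}$. Therefore
$$\frac d{\bar\eta_n(\beta)}=\frac ks\Big(1-\frac{m_{k+1,N}}{m_{k,N}}\Big)=1+\mathcal O(k\varepsilon_1/s).$$
Take $\varepsilon_1$ small in terms of $k,s,\varepsilon$. The requirement on $N$ becomes $Nt_a\ge C(k,s,\varepsilon)$, which follows from the condition in the theorem. □

**6.3. Proof of Remark 1.** Let $w=D^{-2}$ and $\mu=(1-w)\sigma+w\sigma'$, where $\sigma'$ is uniform on the concentric sphere of radius $w$. We use Lemma 4 with $a=2D/3-1$, for which $r_a=1$.

Suppose that $x$ lies on the unit sphere. Balls about $x$ of radius less than $1-w$ miss the small sphere. In the corresponding range of $t$ we therefore have $\Lambda_x(dt)\le dt/(at)$. Moreover, $\nu(w,x)\le1+w$. So the rest of $\Lambda_x$ has mass at most $\ln\frac{1+w}{1-w}\le3w$ on $(0,w)$, and mass at most 1 on $[w,1)$. By (5.1) and (6.1), for $n\ge D^3$,
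$$b_n(x)\le1/a+3kw+k2^ke^{-D/3}.$$

Suppose that $x$ lies on the small sphere. Then $\Lambda_x(dt)\le dt/(at)$ as long as $\nu(t,x)<w$, and the rest of $\Lambda_x$ has mass at most $\ln\frac{1+w}{w}\le3\ln D$. Thus $b_n(x)\le1/a+3k\ln D$.

Averaging over $x$, we obtain
$$\bar\eta_n(0)^{-1}\le\frac3{2D}+\frac{C\ln D}{D^2}\le\frac2D$$
for all large $D$ and all $n\ge D^3$. □

## References

[BE85] D. Bakry and M. Émery, *Diffusions hypercontractives*, Séminaire de Probabilités XIX, Lecture Notes in Math., vol. 1123, Springer, 1985, pp. 177–206.

[Ca26] R. Capelli, *Derivation of the sample-size scaling of TWO-NN intrinsic-dimension estimates from molecular dynamics trajectories*, arXiv:2609.04914.

[Co85] M. H. M. Costa, *A new entropy power inequality*, IEEE Trans. Inform. Theory **31** (1985), 751–760.

[ER92] J.-P. Eckmann and D. Ruelle, *Fundamental limitations for estimating dimensions and Lyapunov exponents in dynamical systems*, Phys. D **56** (1992), 185–187.

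[EGR19] V. Erba, M. Gherardi, and P. Rotondo, *Intrinsic dimension estimation for locally undersampled data*, Sci. Rep. **9** (2019), 17133.

[FERL17] E. Facco, M. d'Errico, A. Rodriguez, and A. Laio, *Estimating the intrinsic dimension of datasets by a minimal neighborhood information*, Sci. Rep. **7** (2017), 12140.

[GP83] P. Grassberger and I. Procaccia, *Characterization of strange attractors*, Phys. Rev. Lett. **50** (1983), 346–349.

[GS22] L. Grillet and J. Souto, *Effective estimation of the dimensions of a manifold from random samples*, arXiv:2209.01839.

[KRW16] J. Kim, A. Rinaldo, and L. Wasserman, *Minimax rates for estimating the dimension of a manifold*, arXiv:1605.01011.

[LB04] E. Levina and P. J. Bickel, *Maximum likelihood estimation of intrinsic dimension*, Advances in Neural Information Processing Systems **17** (2004), 777–784.

[NE90] M. A. H. Nerenberg and C. Essex, *Correlation dimension and systematic geometric effects*, Phys. Rev. A **42** (1990), 7065–7074.

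[Sm88] L. A. Smith, *Intrinsic limits on dimension calculations*, Phys. Lett. A **133** (1988), 283–288.

[Ti06] E. A. Timofeev, *Statistical estimation of measure invariants*, St. Petersburg Math. J. **17** (2006), no. 3, 527–551.

[Ti11] E. A. Timofeev, *Bias of a nonparametric entropy estimator for Markov measures*, J. Math. Sci. **176** (2011), no. 2, 255–269.

[Vi00] C. Villani, *A short proof of the "concavity of entropy power"*, IEEE Trans. Inform. Theory **46** (2000), 1695–1696.
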